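# The Split Equality Algorithm at the Critical Step Size: Sharp Residual Bounds and the Parity of the Number of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-sets split equality problem (MSSEP) asks for $x\in\bigcap_{i=1}^N C_i$ and $y\in\bigcap_{i=1}^N Q_i$ with $Ax=By$, where the sets are closed and convex and $A,B$ are bounded operators between Hilbert spaces. The case $N=1$ is the split equality problem (SEP). Put $G=[A,-B]$. For consistent problems, the cyclic algorithm of Shi, Chen, and Wu converges weakly, with $Ax_n-By_n\to0$, for step sizes $0<\gamma<2/\|G\|^2$. We determine what remains true at $\gamma=2/\|G\|^2$, for relaxation coefficients bounded away from $0$ and $2$. Weak convergence holds for all consistent problems exactly when $G$ does not attain its norm, but the residual need not tend to zero. Suppose that the norm is not attained and that $\dim(\operatorname{ran}A\cap\operatorname{ran}B)\ge3$. Then the worst-case asymptotic residual, divided by $\|G\|$ and by the initial distance to the solution set, equals $1$ for even $N$. For odd $N$ it equals $0$ if $G$ has closed range and finite-dimensional kernel, and $1/\sqrt2$ otherwise.

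## 1. Introduction and Preliminaries

### 1.1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, not both zero. Given nonempty closed convex sets $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_N\subseteq H_2$, the MSSEP asks for
$$x\in\bigcap_{i=1}^N C_i,\qquad y\in\bigcap_{i=1}^N Q_i,\qquad Ax=By. \tag{1}$$
For $N=1$ this is the SEP of Moudafi [1]. For $B=I$ it gives the split feasibility problem [2] and its multiple-sets version [3].

Write $H=H_1\times H_2$, $S_i=C_i\times Q_i$, $G(x,y)=Ax-By$, and $\rho=\|G\|^2$. We always assume that the solution set
$$\Gamma=\ker G\cap S_1\cap\dots\cap S_N$$
is nonempty. Shi, Chen, and Wu [4] proposed the following method.

**Algorithm 1.** Starting from $w_0\in H$, define $w_n=(x_n,y_n)$ by
$$u_n=(I-\gamma G^*G)w_n,\qquad w_{n+1}=(1-\alpha_n)u_n+\alpha_nP_{S_{i(n)}}u_n, \tag{2}$$
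where $i(n)=(n\bmod N)+1$ and $P_S$ is the metric projection onto $S$.

They proved weak convergence to a solution when $0<\gamma<2/\rho$ and the coefficients $\alpha_n\in(0,1)$ stay away from $0$ and $1$. Their argument passes through $Ax_n-By_n\to0$. The same open interval of step sizes is standard for the CQ and projected Landweber methods [5, 6].

No $\gamma>2/\rho$ can be admitted, because some orbits are then unbounded even when all $S_i=H$. At $\gamma=2/\rho$, an eigenvector of $G^*G$ for the eigenvalue $\rho$ gives the unconstrained orbit $w_n=(-1)^nw_0$. This settles the matter in finite dimensions. In infinite dimensions, such an eigenvector exists only if $G$ attains its norm. If it does not, every unconstrained orbit converges in norm by the spectral theorem.

The aim of this paper is to find out what the constraints do at the endpoint. From now on we assume that, for some $\alpha_*\in(0,1]$,
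$$\gamma=2/\rho,\qquad \alpha_*\le\alpha_n\le2-\alpha_*\quad(n\ge0). \tag{3}$$
This includes all coefficient sequences allowed in [4]. For fixed $A$, $B$, and $\{\alpha_n\}$, define the worst-case asymptotic residual
$$\mathcal R_N=\sup\frac{\limsup_{n\to\infty}\|Ax_n-By_n\|}{\|G\|\operatorname{dist}(w_0,\Gamma)},$$
where the supremum is over all sets $C_i,Q_i$ with $\Gamma\ne\emptyset$ and all $w_0\notin\Gamma$. Call $G$ *regular* if it has closed range and finite-dimensional kernel.

Suppose that $G$ does not attain its norm. A short argument shows that weak convergence survives. Our main result is that, under the coupling condition
$$\dim(\operatorname{ran}A\cap\operatorname{ran}B)\ge3, \tag{4}$$
the value of $\mathcal R_N$ is given by the following table.

| | $G$ regular | $G$ not regular |
|---|---|---|
| $N$ odd | $0$ | $1/\sqrt2$ |
| $N$ even | $1$ | $1$ |

Thus the iterates may converge weakly to a solution while the residual stays at a fixed fraction of its largest possible size. The table holds for each individual pair $(A,B)$ satisfying the hypotheses. Condition (4) is automatic when $B=I$ and the norm is not attained, but it cannot simply be deleted (Remark 11).

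The closest earlier construction is Hundal's example [7] of alternating projections that do not converge in norm. It was simplified in [8] and, using a curve with Gaussian inner products, by Bauschke and Tung [9]. It was adapted to the Douglas–Rachford method in [10]. We borrow Hundal's idea of generating a cone from a weakly null curve lifted by a rapidly decreasing height. In those examples the differences of successive iterates tend to zero. Here they must stay large, the operators are prescribed, and the constraint must be a Cartesian product.

Our upper bound uses a symmetry, in the spirit of Bruck's theorem on even convex functions [11]. It also uses the device of choosing an index of smallest residual, as in [12]. We know of no earlier determination of the worst-case residual at the critical step size when the norm is not attained.

### 1.2. Preliminaries

We use the projection inequality $\langle u-P_Su,x-P_Su\rangle\le0$ for $x\in S$. If $S$ is a cone, it implies $\langle u-P_Su,x\rangle\le0$ for $x\in S$. Two further standard facts are needed.

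**Lemma 2** (Opial; see [13, Lemma 2.47]). *Let $\Gamma\neq\emptyset$. If $\|w_n-w\|$ converges for each $w\in\Gamma$ and all weak cluster points of $\{w_n\}$ lie in $\Gamma$, then $\{w_n\}$ converges weakly to a point of $\Gamma$.*

**Lemma 3** (Weyl; see [14, Section VII.3]). *Let $L$ be bounded and self-adjoint. Let $\lambda$ be in its essential spectrum, that is, a point of the spectrum that is not an isolated eigenvalue of finite multiplicity. Then there are unit vectors $\psi_n\rightharpoonup0$ with $\|(L-\lambda I)\psi_n\|\to0$.*

The operator $T=I-(2/\rho)G^*G$ is self-adjoint, with spectrum in $[-1,1]$. Note that $G$ is regular exactly when $1$ is not in the essential spectrum of $T$. Let $E_+$ and $E_-$ be the spectral projections of $T$ for $[0,1]$ and $[-1,0)$, and put
$$J=E_+-E_-,\qquad D=(I-T^2)^{1/2}.$$
All these operators commute, and $J$ is a self-adjoint isometry.

**Lemma 4.** *For $w,f\in H$ the following hold.*

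1. *$\|(T-J)w\|\le\|Dw\|$ and $|\langle(T-J)w,f\rangle|\le\|Dw\|\,\|Df\|$.*
2. *$\big|\,\|Gw\|^2/\rho-\|E_-w\|^2\big|\le\|Dw\|^2/2$.*
3. *If $G$ does not attain its norm, then $\overline{\operatorname{ran}D}=(\ker G)^\perp$ and $-1$ is in the essential spectrum of $T$.*
4. *If $G$ is regular, $f_n\rightharpoonup0$, and $Df_n\to0$, then $E_+f_n\to0$.*

*Proof.* We have $T-J=-J(I-|T|)$ and $0\le I-|T|\le D^2\le I$. Together with the Cauchy–Schwarz inequality for the form defined by $I-|T|$, this gives part 1.

Part 2 follows from part 1, since $\|Gw\|^2/\rho=\frac12\langle(I-T)w,w\rangle$ and $E_-=\frac12(I-J)$.

In part 3, the point $-1$ is in the spectrum of $T$ but is not an eigenvalue. Hence it is in the essential spectrum, and $\ker D=\ker(I-T)=\ker G$.

In part 4, the spectrum of $T$ misses some interval $(1-\delta,1)$. Hence $\|(E_+-P_{\ker G})f_n\|^2\le\|Df_n\|^2/\delta$. Moreover, $P_{\ker G}f_n\to0$ because this projection has finite rank. ∎

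For an orbit of Algorithm 1, write
$$d_n=\|u_n-P_{S_{i(n)}}u_n\|,\qquad g_n=\alpha_n(u_n-P_{S_{i(n)}}u_n),$$
so that $w_{n+1}=u_n-g_n$.

**Lemma 5.** *Let $w\in\Gamma$ and $\pi_n=\langle g_n,P_{S_{i(n)}}u_n-w\rangle$. Then $\pi_n\ge0$ and*
$$\|w_{n+1}-w\|^2\le\|w_n-w\|^2-\|Dw_n\|^2-\alpha_*d_n^2-2\pi_n. \tag{5}$$
*If $G$ does not attain its norm, then $w_n\rightharpoonup\bar w\in\Gamma$, and*
$$\ell:=\lim_n\|w_n-\bar w\|\le\operatorname{dist}(w_0,\Gamma).$$

*Proof.* The projection inequality gives $\pi_n\ge0$. Since $Tw=w$ and $Dw=0$,
$$\|u_n-w\|^2=\|w_n-w\|^2-\|Dw_n\|^2.$$
Expanding the square gives
$$\|u_n-g_n-w\|^2=\|u_n-w\|^2-\alpha_n(2-\alpha_n)d_n^2-2\pi_n.$$
As $\alpha_n(2-\alpha_n)\ge\alpha_*$, we obtain (5). In particular, $\{w_n\}$ is bounded, $Dw_n\to0$, and $d_n\to0$.

Suppose that the norm is not attained. By Lemma 4(3), $\langle w_n,f\rangle\to0$ for all $f\in(\ker G)^\perp$, so $Gw_n\rightharpoonup0$. Hence $u_n-w_n\rightharpoonup0$ and $w_{n+1}-w_n\rightharpoonup0$.

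If $w_{n_k}\rightharpoonup\bar w$, it follows that $G\bar w=0$ and that $P_{S_{i(n_k+j)}}u_{n_k+j}\rightharpoonup\bar w$ for $0\le j<N$. Each $S_i$ is weakly closed and occurs in every $N$ consecutive steps, so $\bar w\in\Gamma$. Lemma 2 now gives weak convergence. Finally, for $w\in\Gamma$,
$$\|w_0-w\|^2\ge\lim_n\|w_n-w\|^2=\ell^2+\|\bar w-w\|^2.\qquad∎$$

## 2. The Critical Step Size for SEP

In this section we obtain the constant $1/\sqrt2$ for the SEP. The lemmas allow several sets, so that they also apply in Section 3. We begin with the upper bound. Like Lemmas 4 and 5, it does not use the product structure of the sets.

**Lemma 6.** *Suppose that $N$ is odd and $G$ does not attain its norm. Then*
$$\limsup_n\|Gw_n\|\le\|G\|\,\ell/\sqrt2 .$$
*If $G$ is also regular, then $\ell=0$.*

*Proof.* Since $T\bar w=\bar w$, we may translate the sets and the orbit so that $\bar w=0$. We use (5) with $w=0$. Put
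$$z_n=J^nw_n,\qquad \varepsilon_n=\|Dw_n\|+d_n,\qquad R_m=\sum_{k=m}^{m+2N-1}\varepsilon_k.$$
Then $z_n\rightharpoonup0$, the norms $\|z_n\|$ decrease to $\ell$, and
$$\Delta_n:=\sum_{k\ge n}(\pi_k+6R_k^2)\longrightarrow0.$$
By Lemma 4(1),
$$z_{k+1}-z_k=J^{k+1}\big((T-J)w_k-g_k\big),\qquad \|z_{k+1}-z_k\|\le2\varepsilon_k. \tag{6}$$

Fix $m$, an index $i$, and $s\in\{0,1\}$. Because $N$ is odd, there is $k\in[m,m+2N-1]$ with $i(k)=i$ and $k+1\equiv s\pmod 2$. Then $J^sz_{k+1}=w_{k+1}$, whose distance from $S_i$ is at most $|1-\alpha_k|d_k\le R_m$. Also $\|z_{k+1}-z_m\|\le2R_m$. Therefore
$$\operatorname{dist}(z_m,S_i)\le3R_m,\qquad\operatorname{dist}(Jz_m,S_i)\le3R_m\qquad(1\le i\le N). \tag{7}$$

We have $\langle g_k,x\rangle\le\pi_k$ for all $x\in S_{i(k)}$. Thus (6), (7), and Lemma 4(1) give, for every $k$ and for $f\in\{z_m,Jz_m\}$,
$$\langle z_{k+1}-z_k,f\rangle\ge-\|Dw_k\|R_m-\pi_k-3\|g_k\|R_m\ge-\pi_k-6R_kR_m. \tag{8}$$

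Let $n<n'$, and choose $m\in[n,n']$ for which $R_m$ is smallest. Sum (8) over $n\le k<m$ with $f=Jz_m$, and over $m\le k<n'$ with $f=z_m$. This yields
$$\langle z_m-z_n,Jz_m\rangle\ge-\Delta_n,\qquad\langle z_{n'}-z_m,z_m\rangle\ge-\Delta_n.$$
Since $\|z_{n'}\|\le\|z_m\|$, the second inequality implies $\|z_{n'}-z_m\|^2\le2\Delta_n$. The function $z\mapsto\langle z-z_n,Jz\rangle$ is $3\|w_0\|$-Lipschitz on the ball $\|z\|\le\|w_0\|$. Hence the first inequality gives
$$\langle z_{n'},Jz_{n'}\rangle\ge\langle z_n,Jz_{n'}\rangle-\Delta_n-3\|w_0\|\sqrt{2\Delta_n}.$$
Letting $n'\to\infty$ and then $n\to\infty$, we find
$$\liminf_n\big(\|E_+w_n\|^2-\|E_-w_n\|^2\big)\ge0. \tag{9}$$

The sum of the two squares in (9) tends to $\ell^2$. So $\limsup_n\|E_-w_n\|^2\le\ell^2/2$, and Lemma 4(2) gives the bound. If $G$ is regular, then $E_+w_n\to0$ by Lemma 4(4), and (9) forces $\ell=0$. ∎

For the lower bound we use a curve whose inner products are the Matérn covariance $(1+|s-t|)e^{-|s-t|}$. For $s\ge t$, the derivative of this function in $t$ is a linear combination of $e^{-s}$ and $se^{-s}$. This allows two fixed vectors of $\ker G$ to couple the variables $x$ and $y$ along the whole orbit.

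**Lemma 7.** *Let $\beta>0$. There are numbers $0=t_0<t_1<\dots\to\infty$ with $\theta_j:=t_{j+1}-t_j\le1$, a Hilbert space $Y$ with orthonormal basis $\{\chi_k\}_{k\ge0}$, and unit vectors $p_j,p_j'\in\overline{\operatorname{span}}\{\chi_k:k\ge j\}$ such that*
$$\langle p_j',p_m\rangle=(t_m-t_j)e^{-|t_m-t_j|},\qquad\sum_{j\ge0}\|p_{j+1}-p_j-\theta_jp_j'\|\le\beta. \tag{10}$$

*Proof.* The function $\phi(x)=2xe^{-x}\mathbf 1_{x>0}$ is absolutely continuous, and $\phi,\phi'\in L^2(\mathbb R)$. Hence $p(t)=\phi(\cdot-t)$ is a continuously differentiable curve in $L^2(\mathbb R)$. Integration gives $\langle p(t),p(s)\rangle=(1+|s-t|)e^{-|s-t|}$, and differentiation then gives
$$\langle p'(t),p(s)\rangle=(s-t)e^{-|s-t|},\qquad\langle p'(t),p'(s)\rangle=(1-|s-t|)e^{-|s-t|}.$$
Thus $p(t)$ and $p'(t)$ are unit vectors, and $\|p'(s)-p'(t)\|^2\le4|s-t|$ for $|s-t|\le1$. It follows that
$$\|p(t+\theta)-p(t)-\theta p'(t)\|\le\tfrac43\theta^{3/2}\qquad(0\le\theta\le1).$$
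Taking $\theta_j=\theta_0/(j+1)$ with $\theta_0$ small, $p_j=p(t_j)$, and $p_j'=p'(t_j)$ proves (10).

Let $\chi_{2j},\chi_{2j+1}$ be an orthonormal basis of the span of $e^{-x}\mathbf 1_{[t_j,t_{j+1})}$ and $xe^{-x}\mathbf 1_{[t_j,t_{j+1})}$, and let $Y$ be the closed span of all the $\chi_k$. Then $p_j$ and $p_j'$ lie in the closed span of the $\chi_k$ with $k\ge2j$. ∎

The next lemma contains the main construction.

**Lemma 8.** *Suppose that $G$ does not attain its norm and that one of the following holds.*

- *(I) $G$ is not regular and (4) holds. In this case put $a=b=1/\sqrt2$.*
- *(II) $N$ is even, $A\ne0$, and $B\neq0$. In this case put $a=0$, $b=1$.*

*Given $\varepsilon>0$ and $\alpha_*\in(0,1]$, there are closed convex cones $C\subseteq H_1$, $Q\subseteq H_2$ and a unit vector $w_0$ with the following property. For $S_1=C\times Q$, for $S_i=H$ when $i\ge2$, and for every sequence $\{\alpha_n\}$ satisfying (3),*
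$$\liminf_n\|Gw_n\|\ge(b-\varepsilon)\|G\|.$$

*Proof.* Put $\beta=\varepsilon^2/16$ and $\beta_j=2^{-j-1}\beta$, and apply Lemma 7. For $r=1,2$, let $\langle\cdot,\cdot\rangle_r$ denote the inner product of the $H_r$-components of two vectors of $H$.

*Step 1: auxiliary vectors.* The essential spectrum of $T$ contains $-1$, and in case (I) it also contains $+1$. For each of these signs $\sigma$, fix a sequence as in Lemma 3. Passing to a subsequence, we may assume that the squared norms of its $H_r$-components converge to numbers $\lambda_r^\sigma$, with $\lambda_1^\sigma+\lambda_2^\sigma=1$. In case (II), all terms below that carry the factor $a$ are omitted.

In case (I), choose orthonormal vectors $h_0,h_1,h_2\in\operatorname{ran}A\cap\operatorname{ran}B$ and vectors $\xi_\nu,\eta_\nu$ with $A\xi_\nu=B\eta_\nu=h_\nu$. Put
$$c=\tfrac12(\lambda_1^--\lambda_1^+)=\tfrac12(\lambda_2^+-\lambda_2^-).$$
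In case (II), choose $h_0\notin\ker A^*\cup\ker B^*$ and vectors $\xi_0,\eta_0$ with $\langle A\xi_0,h_0\rangle=\langle B\eta_0,h_0\rangle=1$. Put $c=0$, and let $h_\nu,\xi_\nu,\eta_\nu$ be zero for $\nu=1,2$.

In both cases define
$$\zeta=(\xi_0,-\eta_0),\qquad\omega(t)=\mu e^{-t}\big((\xi_1,\eta_1)+t(\xi_2,\eta_2)\big)\in\ker G,$$
where $\mu>0$ is so small that the curve $\omega$ has length at most $\beta$ on $[0,\infty)$.

*Step 2: time scales.* Put $L_{-1}=0$. For $j=0,1,\dots$ make the following choices in order. First choose $M_j\ge0$ with
$$M_j\delta_m\ge2t_je^{t_j}\qquad(m<j), \tag{11}$$
where the $\delta_m>0$ come from the earlier stages, and set
$$f_j=G^*\big(c\mu^{-1}e^{t_j}(h_2-t_jh_1)+M_jh_0\big).$$
By Lemma 4(3), there is $\hat f_j$ with $\|f_j-D\hat f_j\|\le\beta_j$. Choose a positive integer $K_j$ with
$$1+\|f_j\|+\|\hat f_j\|\le\beta_j\sqrt{\alpha_*K_j}. \tag{12}$$
Finally set
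$$L_j=L_{j-1}+2NK_j,\qquad\tau_j=\frac{\beta_j}{3L_j},\qquad\delta_j=\frac{\tau_j}{2\|\zeta\|}.$$
Both $\tau_j$ and $\delta_j$ decrease to zero.

*Step 3: placing the curve near the ends of the spectrum.* Let $F_1$ be the span of the vectors $\xi_\nu,A^*h_\nu$, and let $F_2$ be the span of the vectors $\eta_\nu,B^*h_\nu$. For $k\ge0$ and each sign $\sigma$ of Step 1, we choose a unit vector $\psi_k^\sigma$ such that:

- $\|(T-\sigma I)\psi_k^\sigma\|\le2^{-k-1}\tau_k$;
- its $H_r$-component has squared norm $\lambda_r^\sigma$;
- the $H_r$-components of all these vectors are mutually orthogonal and orthogonal to $F_r$.

The vectors are chosen one at a time. At each stage, only orthogonality to a finite-dimensional subspace of each $H_r$ is required. Take the sequence fixed in Step 1, subtract from each component its projection onto that subspace, and rescale the component to norm $\sqrt{\lambda_r^\sigma}$, replacing it by $0$ if $\lambda_r^\sigma=0$. Since the sequence is weakly null, these changes tend to zero in norm. Any sufficiently late term is therefore suitable.

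Define isometries $U_\sigma:Y\to H$ by $U_\sigma\chi_k=\psi_k^\sigma$. Then $aU_+\pm bU_-$ are also isometries, and
$$\|(T-\sigma I)U_\sigma p_j\|\le\sum_{k\ge j}2^{-k-1}\tau_k\le\tau_j.$$
Put
$$v_j^\pm=(aU_+\pm bU_-)p_j,\qquad v_j'=(aU_++bU_-)p_j',$$
$$o_j=\omega(t_j)+\delta_j\zeta,\qquad q_j^\pm=v_j^\pm+o_j.$$
We have $\|Tv_j^\pm-v_j^\mp\|\le2\tau_j$ and $\|To_j-o_j\|\le2\delta_j\|\zeta\|=\tau_j$. Together with the choice of $\mu$ and $\delta_j$, this gives
$$\|Tq_j^\pm-q_j^\mp\|\le\frac{\beta_j}{L_j},\qquad\sum_j\|o_{j+1}-o_j\|\le2\beta,\qquad o_j\to0. \tag{13}$$

*Step 4: the cones.* In case (I), call all the vectors $q_m^+$ and $q_m^-$ generators. In case (II), the generators are only the vectors $q_m^+$. Let $C$ and $Q$ be the closed convex cones generated by their first and second components, respectively. We claim that
$$\langle v_j'+f_j,w\rangle\ge0\qquad(w\in C\times Q,\ j\ge0). \tag{14}$$

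Write
$$\kappa=(t_m-t_j)e^{-|t_m-t_j|},\qquad\tilde\kappa=(t_m-t_j)e^{-(t_m-t_j)}.$$
The vectors $f_j$ and $o_m$ lie in $F_1\times F_2$. So Step 3 and (10) give, for each generator $q_m^\sigma$,
$$\begin{aligned}
\langle v_j'+f_j,q_m^\sigma\rangle_1&=(a^2\lambda_1^++\sigma b^2\lambda_1^-)\kappa+c\tilde\kappa+M_j\delta_m,\\
\langle v_j'+f_j,q_m^\sigma\rangle_2&=(a^2\lambda_2^++\sigma b^2\lambda_2^-)\kappa-c\tilde\kappa+M_j\delta_m.
\end{aligned} \tag{15}$$
It suffices to show that both expressions are nonnegative.

If $m<j$, the first two terms on each line have total absolute value at most $2t_je^{t_j}$, and (11) applies. If $m\ge j$, then $\tilde\kappa=\kappa\ge0$. The first two terms on line $r$ then sum to $\frac12(1+\sigma)\lambda_r^-\kappa$ in case (I), and to $\lambda_r^-\kappa$ in case (II). This proves (14).

*Step 5: the orbit follows the curve.* Take $w_0=v_0^-$ and any coefficients satisfying (3). Since $0\in\Gamma$, all $w_n$ and $u_n$ have norm at most $1$. Let $\sigma(n)$ be the sign of $(-1)^n$, and put
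$$\Phi_j(n)=\langle u_n,q_j^{\sigma(n)}\rangle.$$

For all $j$ and $n$ we have $q_j^{\sigma(n)}\in S_{i(n)}$. In case (I) this is immediate. In case (II) it holds because $i(n)=1$ only for even $n$. Since each $S_i$ is a cone, $\langle g_n,q_j^{\sigma(n)}\rangle\le0$. By (13),
$$\Phi_j(n+1)=\langle w_{n+1},Tq_j^{\sigma(n+1)}\rangle\ge\langle u_n-g_n,q_j^{\sigma(n)}\rangle-\frac{\beta_j}{L_j}\ge\Phi_j(n)-\frac{\beta_j}{L_j}.$$
Consequently,
$$\Phi_j(n')\ge\Phi_j(n)-\beta_j\qquad(0\le n\le n'\le L_j). \tag{16}$$

The interval $(L_{j-1},L_j]$ contains $K_j$ multiples of $2N$. By (5), $\sum_n(\|Dw_n\|^2+\alpha_*d_n^2)\le1$. Hence at one of these multiples, say $n_j$, both $\|Dw_{n_j}\|$ and $d_{n_j}$ are at most $(\alpha_*K_j)^{-1/2}$. Note that $i(n_j)=1$, $\sigma(n_j)=+$, and $\|Du_{n_j}\|\le\|Dw_{n_j}\|$. Applying (14) to $P_{S_1}u_{n_j}$ and using (12), we get
$$0\le\langle u_{n_j},v_j'\rangle+\beta_j+\|Du_{n_j}\|\,\|\hat f_j\|+d_{n_j}(1+\|f_j\|)\le\langle u_{n_j},v_j'\rangle+2\beta_j.$$
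Since $0<\theta_j\le1$, it follows that
$$\Phi_{j+1}(n_j)\ge\Phi_j(n_j)-2\beta_j-\|p_{j+1}-p_j-\theta_jp_j'\|-\|o_{j+1}-o_j\|. \tag{17}$$

Initially,
$$\Phi_0(0)=\langle v_0^-,Tq_0^+\rangle\ge\langle v_0^-,q_0^-\rangle-\beta=1-\beta.$$
Apply (16) and (17) alternately. The total loss in (16) is at most $\beta$. By (10) and (13), the total loss in (17) is at most $5\beta$. Therefore
$$\Phi_j(n)\ge1-7\beta\qquad(j\ge1,\ n_{j-1}\le n\le n_j).$$

For large $j$ we have $\|o_j\|\le\beta$. Then $\langle u_n,v_j^{\sigma(n)}\rangle\ge1-8\beta$, and so
$$\|u_n-v_j^{\sigma(n)}\|\le4\sqrt\beta=\varepsilon\qquad(n_{j-1}\le n\le n_j).$$
Since $\|Tv_j^\pm-v_j^\mp\|\to0$ and $\langle v_j^+,v_j^-\rangle=a^2-b^2$,
$$\frac{\|Gv_j^\pm\|^2}{\rho}=\frac12\langle(I-T)v_j^\pm,v_j^\pm\rangle\longrightarrow\frac{1-(a^2-b^2)}2=b^2.$$
Hence $\liminf_n\|Gu_n\|\ge(b-\varepsilon)\|G\|$. Finally, $\|Gw_n\|\ge\|Gu_n\|$, because $T$ is a contraction commuting with $(G^*G)^{1/2}$. ∎

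**Theorem 9.** *Let $N=1$ and assume (3). Algorithm 1 converges weakly to a solution for all consistent $C,Q$ and all $w_0$ if and only if $G$ does not attain its norm. In that case the following hold.*

1. *Every orbit satisfies*
$$\limsup_n\|Ax_n-By_n\|\le\frac{\|G\|}{\sqrt2}\operatorname{dist}(w_0,\Gamma).$$
2. *If $G$ is regular, every orbit converges in norm, and $\mathcal R_1=0$.*
3. *If $G$ is not regular and (4) holds, then $\mathcal R_1=1/\sqrt2$.*

*Proof.* If $G$ attains its norm at a unit vector $w_0$, then $Tw_0=-w_0$. The choice $C=H_1$, $Q=H_2$ then gives $w_n=(-1)^nw_0$. Otherwise, Lemma 5 gives weak convergence, and Lemmas 5 and 6 give parts 1 and 2. For part 3, use Lemma 8(I). In that example $0\in\Gamma$, so $\operatorname{dist}(w_0,\Gamma)\le1$, and $\varepsilon$ is arbitrary. ∎

**Remark 10.** If $H_2=\{0\}$ and $\alpha_n=1$, then (2) with $N=1$ is the projected Landweber method for $Ax=0$, $x\in C$. When $H_2=\{0\}$, part 3 holds without (4). Indeed, $\lambda_1^\pm=1$, so $c=0$ and the second line of (15) is not needed. In Step 1 it then suffices to choose $h_0,\xi_0$ with $\langle A\xi_0,h_0\rangle=1$ and to let the other auxiliary vectors be zero.

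For example, convolution with a Gaussian on $L^2(\mathbb R)$ does not attain its norm and has nonclosed range. So the sharp constant for constrained Gaussian deconvolution at the critical step size is $1/\sqrt2$.

**Remark 11.** With two variables, part 3 needs some coupling. Let $Ax=(A'x,0)$ and $By=(0,B'y)$. Suppose that $A'$ has infinite-dimensional kernel, that $B'$ is bounded below and does not attain its norm, and that $0<\|A'\|<\|B'\|$. Then $G$ is not regular and does not attain its norm.

Here the iteration splits into independent iterations for $x$ and $y$. Since
$$\|Dw_n\|^2\ge\gamma(2-\gamma\|A'\|^2)\|A'x_n\|^2,$$
we have $A'x_n\to0$. Lemma 6, applied to $B'$, gives $B'y_n\to0$. Thus $\mathcal R_1=0$. We do not classify all pairs that violate (4).

## 3. The Critical Step Size for MSSEP

In this section we determine $\mathcal R_N$ for several sets. Up to vanishing errors, the component $E_-w_n$ changes sign at each step. If $N$ is odd, each set meets both signs, which is the content of (7). If $N$ is even, each set meets only one sign, and the bound of Lemma 6 fails.

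**Theorem 12.** *Let $N\ge1$ and assume (3). Algorithm 1 converges weakly to a solution of (1) for all consistent families of sets and all $w_0$ if and only if $G$ does not attain its norm. In that case the following hold.*

1. *If $N$ is even and both $A$ and $B$ are nonzero, then $\mathcal R_N=1$.*
2. *If $N$ is odd and $G$ is regular, then every orbit converges in norm, and $\mathcal R_N=0$.*
3. *If $N$ is odd and $G$ is not regular, then $\mathcal R_N\le1/\sqrt2$, with equality under (4).*

*The values in parts 1 and 3 are approached even if the upper limit in the definition of $\mathcal R_N$ is replaced by the lower limit. The examples use one pair of cones, all other sets being whole spaces, and they depend on the coefficients only through $\alpha_*$.*

*Proof.* The assertion on weak convergence follows as in Theorem 9. For $w\in\Gamma$, inequality (5) gives
$$\|Gw_n\|=\|G(w_n-w)\|\le\|G\|\,\|w_0-w\|,$$
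so $\mathcal R_N\le1$. Lemma 8(II) gives the reverse inequality in part 1. Lemmas 5 and 6 give part 2 and the upper bound in part 3. Under (4), Lemma 8(I) gives the matching lower bound. The final assertions are part of Lemma 8. ∎

**Corollary 13.** *Let $H_2=H_3$ and $B=I$, suppose that $A$ does not attain its norm, and assume (3). Then Algorithm 1 converges weakly to a solution of every consistent multiple-sets split feasibility problem with operator $A$. Moreover, $\mathcal R_N=1/\sqrt2$ for odd $N$ and $\mathcal R_N=1$ for even $N$.*

*Proof.* An operator between Hilbert spaces attains its norm if and only if its adjoint does. Since $GG^*=AA^*+I$, the operator $G$ does not attain its norm. Operators of finite rank attain their norms, so $A$ has infinite rank and (4) holds. Finally, $\ker G$ is the graph of $A$, which is infinite-dimensional. Theorem 12 applies. ∎

**Example 14.** Let $A:\mathbb R^3\to\ell^2$ be the embedding into the first three coordinates. Let $B$ be the diagonal operator on $\ell^2$ whose first three entries are $1$ and whose $k$th entry is $2-1/k$ for $k\ge4$. Then $\|G\|=2$ is not attained, $G$ is surjective with three-dimensional kernel, and (4) holds.

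Take the cones $C,Q$ and the vector $w_0$ from Lemma 8(II) with $N=2$. The following three lists of sets describe the same problem.

- With the list $(C\times Q)$, the algorithm converges in norm.
- With the list $(C\times Q,H)$, it satisfies $\liminf_n\|Ax_n-By_n\|\ge2(1-\varepsilon)$.
- With the list $(C\times Q,H,H)$, it converges in norm again.

**Remark 15.** In Theorem 9(1), the bounds on $\alpha_n$ cannot be weakened to $\alpha_n\in(0,1)$ and $\sum_n\alpha_n(1-\alpha_n)=\infty$. For nonzero $A$ and $B$, take the example of Lemma 8(II) with $N=2$ and $\alpha_n=1/2$. Now run the algorithm with $N=1$, the same cones and initial point, and the coefficients $\alpha_{2k}=1/2$ and $\alpha_{2k+1}=2^{-k-1}\varepsilon$.

Every step is nonexpansive, and the relaxed projection at an odd step $n$ moves the point by at most $\alpha_n$. The two orbits therefore stay within distance $\varepsilon$ of each other. The new orbit thus satisfies $\liminf_n\|Gw_n\|\ge(1-2\varepsilon)\|G\|$, although $\operatorname{dist}(w_0,\Gamma)\le1$.
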